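# Minimax Nonparametric Estimation of the Law of the Equilibrium Price Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the law of the equilibrium price process of an asset can be learned from $T$ observations of a Markov state with unknown dynamics. The state lies in a cube of dimension $n\ge2$. The discount factor and the dividend are known, positive and smooth. The transition density is bounded below, Hölder of known order $s>1$ in the current state, and smooth in the next state. The price is bounded and its partial derivatives are bounded away from zero. For every nondegenerate class of such economies, the minimax risk is $T^{-r+o(1)}$, where

$$
r=\min\Big\{\frac{s}{2s+1},\ \frac{4s-2}{4s+n+1},\ \frac{s^2}{2s+n}\Big\}.
$$

The same exponent holds for the marginal distribution of the price and for the law of the whole process in Ornstein's distance. It always exceeds the classical exponent $s/(2s+n)$ for the pricing functional. The third regime, which is quadratic in $s$, appears to be new. We also obtain $r$ as the minimax exponent for the distribution of a regression function with partial derivatives bounded away from zero, under a smoothness condition on the design.

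**JEL codes:** C14, C22, G12.

**Keywords:** Rational Expectations, Euler Equation, Minimax Rate, Distribution of a Conditional Expectation, Ornstein Distance.

## 1 Introduction

In this paper we find the optimal speed of convergence for estimating the stochastic process of prices implied by a consumption-based asset pricing model. In the economy of Lucas (1978), the price is a fixed function of a Markov state, $p_t=p(Y_t)$, and $p$ solves an Euler equation. An econometrician who knows preferences but not the dynamics of the state knows neither $p$ nor the law of $\{p_t\}$.

Simoni (2009) sets the recovery of this law as the goal of the nonparametric analysis of the model. She proposes to combine a Bayesian estimator of $p$ with a kernel estimator of the transition density. Her convergence theorems concern the function $p$. So do those of Carrasco, Florens and Renault (2007) and Cui, Hong and Li (2021), while Christensen (2017) treats the related eigenfunction problem. A function of $n$ variables with smoothness $s$ is classically estimated at the rate $T^{-s/(2s+n)}$, see Stone (1982), and this is slow when there are several state variables.

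However, volatility, persistence and the frequency of low prices are features of the law of $\{p_t\}$. They do not require us to know which state produces which price. The question is whether this law is easier to learn than $p$, and by how much.

Without a restriction on the shape of $p$, little can be expected. Even the $L^1$ norm of a regression function can be estimated only logarithmically faster than the function, see Lepski, Nemirovski and Spokoiny (1999) and Han, Jiao and Mukherjee (2020). Their least favourable functions are nearly flat. We therefore consider prices that respond to every state variable. Under this restriction and the smoothness conditions of Section 2, we prove that the minimax exponent is the smallest of three numbers.

*(i)* The number $s/(2s+1)$ is the exponent of regression on a single variable. It applies when $n$ is moderate compared with $s$.

*(ii)* The number $(4s-2)/(4s+n+1)$ comes from small oscillations of $p$ whose variance changes from one price level to the next.

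*(iii)* The number $s^2/(2s+n)$ corresponds to the classical rate *raised to the power $s$*. The data locate the level of $p$ only up to $w=T^{-s/(2s+n)}$. A ripple of wavelength $w$ and height $w^s$ is compatible with the smoothness of $p$. Whether such ripples move probability towards a given price or away from it depends on their phase relative to the level of $p$. We show that this phase can be hidden.

The marginal law of the price is the distribution of a conditional expectation, an object with its own literature. Chernozhukov, Fernández-Val and Luo (2018) study it under the name of sorted effects. Qiao (2021) estimates integrals over level sets. The closest work is Chen and Gao (2025), who obtain the one-dimensional rate in *(i)* for integrals over level sets and contour sets. For nonlinear functionals, their upper bounds need the smoothness to be large relative to the dimension. Our results cover every $s>1$ and $n\ge2$ and locate exactly where the one-dimensional exponent is lost. To our knowledge, regimes *(ii)* and *(iii)* and the result for the whole process are new.

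Several of our tools have a history. Expanding a functional around a pilot estimator, and estimating only some products of frequency bands, follows Bickel and Ritov (1988), Kerkyacharian and Picard (1996) and Robins *et al.* (2008). The random signs behind *(ii)* are as in Birgé and Massart (1995), and moment matching is as in Lepski *et al.* (1999). A power of the estimation error also appears in the worst case over *classes* of smooth functionals, see Koltchinskii and Zhilova (2021). In *(iii)* it arises for one explicit functional. Finally, Simoni (2009) applies a second integral operator to the Euler equation to reach a parametric speed, and our first estimation step uses a similar device.

Section 2 describes the model and Section 3 constructs the estimator. Section 4 states the upper and lower bounds. Section 5 weakens the smoothness assumption for time-separable utility, and Section 6 concludes. The proofs are in the Appendix.

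## 2 The Asset Pricing Model

### 2.1 The Euler Equation and the Class of Economies

The state $\{Y_t\}$ is a stationary Markov chain on $\mathcal Y=[0,1]^n$, $n\ge2$. Its transition density from $x$ to $y$ is $f(x,y)$ and its stationary density is $\pi_f$. We observe $Y_0,\dots,Y_T$.

The stochastic discount factor $M(x,y)$ and the dividend $b(y)$ are known, strictly positive and $C^\infty$. Define

$$
K_f\phi(x)=\int M(x,y)\phi(y)f(x,y)\,dy,\qquad p_f=\sum_{j\ge1}K_f^jb .
$$

When it is finite, $p_f$ solves the Euler equation $p_f=K_f(b+p_f)$.

We write $C^s$ for the functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. Fix $s>1$ and positive constants $c,R,R_0,R_1,\dots$, all known. Let $\mathcal F$ be the class of transition densities satisfying the next two assumptions.

**Assumption 1** *We have $f\ge c$, the function $f(x,\cdot)$ is $C^\infty$, and $\sup_y\|\partial_y^\alpha f(\cdot,y)\|_{C^s}\le R_{|\alpha|}$ for every multi-index $\alpha$.*

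**Assumption 2** *We have $p_f\le R$ and $|\partial_ip_f|\ge c$ on $\mathcal Y$ for $i=1,\dots,n$.*

Assumption 1 says that shocks have a smooth distribution, while the current state acts on that distribution with smoothness $s$. An example is a truncated Gaussian autoregression whose location parameter is a $C^s$ function of the state.

We shall use the following consequences, which are uniform on $\mathcal F$.

- Since $f\ge c$, two copies of the chain can be coupled so as to meet with probability $c$ at each step.
- Since $\pi_f(y)=\int\pi_f(x)f(x,y)dx$, we have $\pi_f\ge c$, and $\pi_f$ is bounded in every $C^k$.
- The operator $K_f$ is bounded from $L^\infty$ to $C^s$.
- We have $K_f(b+p_f)\le(1-c')(b+p_f)$ for some $c'>0$. Hence $(I-K_f)^{-1}$ is bounded on $L^\infty$.

For $f,g\in\mathcal F$, subtracting the two Euler equations gives

$$
p_f-p_g=(I-K_f)^{-1}(K_f-K_g)(b+p_g).\tag{1}
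$$

The last assumption is needed only for the lower bound. It asks that the class contain one interior economy in which the discounted payoff is risky.

**Assumption 3** *Some $f_0\in\mathcal F$ is $C^\infty$ and satisfies all the bounds defining $\mathcal F$ strictly. For some $x$, the function $y\mapsto M(x,y)(b+p_{f_0})(y)$ is not constant.*

Consider Lucas' economy with tree outputs $1+y_i$, consumption $C(y)=\sum_i(1+y_i)$, dividend $b(y)=1+y_1$ and

$$
M(x,y)=\beta\,\frac{U'(C(y))}{U'(C(x))},\qquad 0<\beta<1,\tag{2}
$$

where $U$ is smooth, $U'>0$ and $U''<0$. For $f_0\equiv1$ the price is a constant divided by $U'(C(x))$, which increases in each coordinate. Assumption 3 then holds if $c$ is small and $R,R_0$ are large.

### 2.2 The Law of the Price Process

Let $\mathbb L_f$ be the law of the sequence $\{p_f(Y_t)\}$, and let $F_f$ be the distribution function of $p_f(Y_0)$.

Given two stationary laws, let $W_k$ be the Wasserstein distance between their marginals on $k$ consecutive dates, for the cost $\sum_t|u_t-u_t'|$. This sequence is superadditive, and we set

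$$
\bar d=\sup_k W_k/k=\lim_k W_k/k .
$$

This is Ornstein's distance in the form of Gray, Neuhoff and Shields (1975). It is the smallest expected price discrepancy per period at which the two processes can be run side by side forever.

For distribution functions, $\|\cdot\|_1$ denotes the $L^1$ norm on $[-R,R]$. The $L^1$ distance between two marginal distribution functions is at most $\bar d$, and at most $2R$ times their uniform distance.

## 3 Econometric Analysis

### 3.1 Estimation of the Distribution of a Conditional Expectation

The core of the problem is a regression model with $N$ independent copies of $(X,Z,V)$. Let $r$ be the exponent displayed in the abstract. Since $s>1$ and $n\ge2$,

$$
\frac{s}{2s+n}<r<\frac12 .
$$

**Assumption 4** *We have $|Z|,|V|\le R$. The functions $m(x)=\mathbb E(Z|X=x)$ and $v(x)=\mathbb E(V|X=x)$ have $C^s$ norm at most $R$, and $|\partial_im|\ge c$ for all $i$. The density $\pi$ of $X$ on $\mathcal Y$ satisfies $\pi\ge c$ and $\|\pi\|_{C^{s'}}\le R$, for a known $s'\ge s$ such that*

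$$
\frac{s'}{2s'+n}\ \ge\ r-\frac{s}{2s+n}.\tag{3}
$$

Condition (3) holds with $s'=s$ if $s\le2$ or $n\le2s+2$. It always holds for $s'$ large enough. With $q=\pi v$, the target is

$$
\Lambda(u)=\mathbb E\big[V\mathbf 1\{m(X)\le u\}\big]=\int q\,\mathbf 1\{m\le u\}.
$$

For $V=1$ this is the distribution function of $m(X)$.

#### 3.1.1 Pilot Estimators and Frequency Bands

Let $S_\ell(x,y)$ be kernels on $\mathcal Y^2$ that reproduce polynomials of degree $\lceil s\rceil$, vanish for $|x-y|>C\ell$, satisfy $|\partial_x^\alpha S_\ell|\le C_\alpha\ell^{-n-|\alpha|}$, and are uniformly bounded as operators on $C^s$. To obtain them, glue smooth one-sided convolution kernels with a fixed partition of unity. Put

$$
\ell_j=2^{-j}N^{-1/(2s+n)},\qquad Q_0=S_{\ell_0},\qquad Q_j=S_{\ell_j}-S_{\ell_{j-1}}\quad(j\ge1).
$$

Fix a small $\eta>0$ and set $k_0=\lceil1/\eta\rceil$. Let $J$ be the last index with $\ell_J\ge N^{-r/s+2\eta}$, and $I$ the last with $\ell_I\ge N^{-r/s+\eta}$. Split the sample into $k_0+1$ equal parts, numbered from $0$.

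On part $0$, compute the usual kernel estimators of $m$, $q$ and $\pi$, and project them in uniform norm on the relevant Hölder balls. This gives $\tilde m,\tilde q$ bounded in $C^s$, and $\hat\pi\ge c$ bounded in $C^{s'}$. By the standard uniform rates, with probability tending to one,

$$
\|\tilde m-m\|_\infty+\|\tilde q-q\|_\infty\le C\ell_0^s\log N,\qquad
\|\hat\pi-\pi\|_\infty\le CN^{-s'/(2s'+n)}\log N.\tag{4}
$$

Set $\hat m=Q_0\tilde m$ and $\hat q=Q_0\tilde q$. Define the residuals and their truncations by

$$
h=(m-\hat m)\frac{\pi}{\hat\pi},\quad \bar h=q-\hat q,\qquad
m^*=\hat m+\sum_{j\le J}Q_jh,\quad q^*=\hat q+\sum_{j\le J}Q_j\bar h .
$$

Given part $0$, any other part provides unbiased estimators of $Q_jh(x)$ and $Q_j\bar h(x)$. They are the sample means of

$$
Q_j(x,X)\,\frac{Z-\hat m(X)}{\hat\pi(X)}\qquad\text{and}\qquad Q_j(x,X)V-Q_j\hat q(x).\tag{5}
$$

#### 3.1.2 Expansion of the Indicator

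Take a real function $\Theta$ with $\Theta(-\infty)=1$ and $\Theta(+\infty)=0$, such that the Fourier transform of $-\Theta'$ is smooth, compactly supported and equal to one on $[-2,2]$. Then $\kappa(z)=\Theta(z)-\Theta(z/2)$ is a Schwartz function whose Fourier transform vanishes on $[-1,1]$. With $\kappa_0=\Theta$ and $\kappa_i=\kappa$ for $i\ge1$,

$$
\mathbf 1\{z\le0\}=\sum_{i\ge0}\kappa_i(z/\ell_i)\qquad(z\ne0),\tag{6}
$$

and the partial sums are bounded.

Fix $u$. For each $i$, write $w=\ell_i$ and

$$
\mathcal R_i=\int q^*\kappa_i\Big(\frac{m^*-u}{w}\Big)-\int\hat q\,\kappa_i\Big(\frac{\hat m-u}{w}\Big).
$$

For $i\le I$, expand $\kappa_i$ around $(\hat m-u)/w$ to degree $k_0-1$, and multiply out the sums over $j$. Apart from the Taylor remainder, $\mathcal R_i$ becomes a sum of *terms*

$$
\int G\,\phi_1\cdots\phi_k,\qquad 1\le k\le k_0.\tag{7}
$$

Each $\phi_l$ is $Q_{j_l}h$ or $Q_{j_l}\bar h$, and we order the factors so that $j_1\ge\dots\ge j_k$. The known function $G$ is

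$$
\frac{\hat q}{k!\,w^{k}}\,\kappa_i^{(k)}\Big(\frac{\hat m-u}w\Big)
\qquad\text{or}\qquad
\frac{1}{(k-1)!\,w^{k-1}}\,\kappa_i^{(k-1)}\Big(\frac{\hat m-u}w\Big),
$$

according to whether $\bar h$ is absent or appears once.

Attach to the term (7) the number

$$
\mathsf s=N^{-1/2}w^{1/2-k}\prod_{l\ge2}(N\ell_{j_l}^n)^{-1/2}.
$$

If $\mathsf s\le N^{-r}$, we estimate the term by replacing each $\phi_l$ with its estimator (5) from part $l$. Otherwise we discard it. The *basic estimator* of $\Lambda(u)$ is $\int\hat q\,\mathbf 1\{\hat m\le u\}$ plus the sum of the estimated terms.

Finally, divide the full sample into $\lceil\log^2N\rceil$ equal groups and compute the basic estimator on each, with $N$ replaced by the group size. Let $\hat\Lambda(u)$ be their median on a grid of mesh at most $1/N$ in $[-R,R]$, extended as a step function.

### 3.2 Estimation of the Economy

Keep one pair $(Y,Y')=(Y_t,Y_{t+1})$ every $\lceil\log^2T\rceil$ dates, and divide these pairs into two halves. Let $\{e_i\}$ be the orthonormal tensor Legendre polynomials of degree at most $D=\lceil T^\eta\rceil$ in each variable, with $e_0=1$. Define

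$$
\Lambda_f^{ij}(u)=\mathbb E_f\big[e_i(Y_0)e_j(Y_1)\mathbf 1\{p_f(Y_0)\le u\}\big].
$$

Note that $\Lambda_f^{00}=F_f$, and that $\Lambda_f^{ij}(R)$ is an ordinary moment.

1. On the first half, choose $g\in\mathcal F$ whose moments $\Lambda_g^{ij}(R)$ are closest to the empirical ones.
2. On the second half, compute $\hat\Lambda^{ij}$ as in Section 3.1, with $X=Y$, $Z=M(Y,Y')(b+p_g)(Y')$ and $V=e_i(Y)e_j(Y')$. The variable $V$ is first rescaled by a power of $D$ to meet Assumption 4, and the scaling is then undone.
3. Choose $\hat f\in\mathcal F$ whose functions $\Lambda_{\hat f}^{ij}$ are closest to the $\hat\Lambda^{ij}$ on the grid.

Here "closest" refers to the maximum norm, with tolerance $1/T$. The choice can thus be made in a finite set and is measurable. Our estimator is $\mathbb L_{\hat f}$, which is itself the law of an equilibrium price process.

## 4 Asymptotic Analysis

### 4.1 Speed of Convergence

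**Theorem 1** *Let $n\ge2$, $s>1$ and $\varepsilon>0$. If $\eta$ is small enough then, for every $A>0$ and uniformly under Assumption 4,*

$$
\mathbb P\Big(\sup_{|u|\le R}|\hat\Lambda(u)-\Lambda(u)|>N^{-r+\varepsilon}\Big)=O(N^{-A}).
$$

**Theorem 2** *Let $n\ge2$, $s>1$ and $\varepsilon>0$, and let $\mathcal F$ be defined by Assumptions 1 and 2. If $\eta$ is small enough,*

$$
\sup_{f\in\mathcal F}\mathbb E_f\Big[\bar d(\mathbb L_{\hat f},\mathbb L_f)+\|F_{\hat f}-F_f\|_\infty\Big]=O(T^{-r+\varepsilon}).
$$

### 4.2 Lower Bound

The next theorem applies to every procedure, Bayesian or not.

**Theorem 3** *Let $n\ge2$, $s>1$ and $\varepsilon>0$.*

*(i) Under Assumptions 1–3, for all large $T$,*

$$
\inf_{\hat F}\sup_{f\in\mathcal F}\mathbb E_f\|\hat F-F_f\|_1\ge T^{-r-\varepsilon}.
$$

*(ii) In the model of Assumption 4, suppose that $c\le1\le R$ and that some $C^\infty$ function $m_0$ satisfies the bounds on $m$ strictly. Then the minimax $L^1$ risk for $\Lambda$ is at least $N^{-r-\varepsilon}$ for large $N$. This holds even if $V=1$ and $X$ is known to be uniform.*

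Theorems 2 and 3 together give our main result.

**Corollary 1** *Under Assumptions 1–3, with $n\ge2$ and $s>1$,*

$$
\inf_{\hat{\mathbb L}}\sup_{f\in\mathcal F}\mathbb E_f\,\bar d(\hat{\mathbb L},\mathbb L_f)=T^{-r+o(1)},\qquad
r=\min\Big\{\frac{s}{2s+1},\frac{4s-2}{4s+n+1},\frac{s^2}{2s+n}\Big\}.
$$

*The same holds for the marginal law of the price, in Wasserstein distance and in Kolmogorov distance.*

### 4.3 Comparison with the Estimation of the Pricing Functional

The exponent equals its one-dimensional value $s/(2s+1)$ exactly when

$$
n\le\min\{2s^2-s,\ 4s-1-2/s\}.
$$

All three regimes occur, as the following cases show.

| $s$ | $n$ | Classical exponent for $p$ | Exponent for the law of $\{p_t\}$ |
|---|---|---|---|
| 2 | $2\le n\le6$ | $2/(4+n)$ | $2/5$ |
| 2 | $n\ge6$ | $2/(4+n)$ | $4/(4+n)$ |
| 3 | $2\le n\le10$ | $3/(6+n)$ | $3/7$ |
| 3 | $11\le n\le57$ | $3/(6+n)$ | $10/(13+n)$ |
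| 3 | $n\ge57$ | $3/(6+n)$ | $9/(6+n)$ |

With $s=2$ and six state variables, the classical rate for the pricing functional is $T^{-1/5}$. The law of the whole price process is learned at the rate $T^{-2/5+o(1)}$.

## 5 Time-Separable Utility without Smooth Shocks

Under (2), the price is the conditional expectation of a bounded variable, the ex post rational price of Shiller (1981). For the marginal law, and for a range of $(s,n)$, this lets us drop the extra smoothness in the next state.

**Theorem 4** *Let $M$ be given by (2), and let $n\ge2$ and $s>1$ satisfy $s\le2$ or $n\le2s+2$. Replace Assumption 1 by the conditions $f\ge c$ and $\|f\|_{C^s(\mathcal Y^2)}\le R_0$, and keep Assumptions 2 and 3. Then the minimax risk for $F_f$ is $T^{-r+o(1)}$, both in $L^1$ and in uniform norm.*

## 6 Conclusions

For prices that respond to every state variable, and under our smoothness conditions, we have found the exact minimax exponent for the law of the price process. The dynamics of the price cost nothing in this exponent beyond its marginal distribution.

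The analysis has limits. We do not determine the factor $T^{o(1)}$. The estimator uses the value of $s$, and its minimum distance steps are not designed for fast computation. The joint law of several prices, or of prices and dividends, is not covered.

## 7 Appendix: Proofs

Constants are uniform over the class under study and may depend on $\eta$. We repeatedly use the fact that a function bounded in $C^s$ and small in uniform norm is small in $C^1$, because $s>1$.

### 7.1 Two Preliminary Lemmas

Say that $\Psi$ has *size $\Gamma$ at scale $\ell\le1$* if $\|\partial^\alpha\Psi\|_\infty\le C_\alpha\Gamma\ell^{-|\alpha|}$ for all $\alpha$. Say that $\vartheta$ is a *phase at scale $\ell$* if each $\partial_i\vartheta$ has size $1$ at that scale and $|\partial_i\vartheta|\ge c/2$.

**Lemma 1** *For such $\Psi$ and $\vartheta$, for $w\le\ell$ and for all integers $l,A\ge0$,*

$$
\Big|\int_{\mathcal Y}\kappa^{(l)}\Big(\frac{\vartheta-u}{w}\Big)\Psi\Big|\le C_{l,A}\,\Gamma\,\big(w^n+(w/\ell)^A\big).
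$$

*Proof.* By Fourier inversion of $\kappa^{(l)}$, it is enough to show that

$$
\Big|\int e^{\mathrm i\xi\vartheta}\Psi\Big|\le C\Gamma\big(|\xi|^{-n}+(|\xi|\ell)^{-A}\big)\qquad\text{when }|\xi|\ell\ge1.
$$

We use induction on $n$, the case $n=0$ being trivial. Integrate by parts in $x_n$. This gives two integrals over faces, with amplitude $\Psi/(\xi\partial_n\vartheta)$ of size $\Gamma/|\xi|$. It also gives one integral over the cube, with amplitude of size $\Gamma/(|\xi|\ell)$.

Repeat the operation $A$ times. The last integral over the cube is $O(\Gamma(|\xi|\ell)^{-A})$. Every face integral has amplitude of size $\Gamma/|\xi|$, and $\vartheta$ restricted to a face is a phase. The induction hypothesis completes the proof. ∎

**Lemma 2** *Let $k\ge1$, $0\le a\le r/s$, $\lambda_1\ge\dots\ge\lambda_k$ and $\lambda_1\ge a$. Put*

$$
\mathsf B=s\sum_{l\ge1}\lambda_l-(k-1)a,\qquad
\mathsf S=\frac12\Big(k-a-n\sum_{l\ge2}\lambda_l\Big)-(k-1)a .
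$$

*Then $\max(\mathsf B,\mathsf S)\ge r$.*

*Proof.* If $k=1$, then $\mathsf S\ge(1-r/s)/2\ge r$, since $r\le s/(2s+1)$.

Let $k\ge2$ and define

$$
a_k=\frac{1}{2s+n-(n-1)/k},\qquad r_k=\big(1+k(s-1)\big)a_k .
$$

We first check that $r_k\ge r$. The number $r_2$ is the second entry in the definition of $r$. If $k\ge s+1$, then $1+k(s-1)\ge s^2$, so $r_k\ge s^2/(2s+n)$. If $3\le k<s+1$, then $s>2$ and

$$
\frac{1+k(s-1)}{2s-1}\ge\frac{k+1}{3}\ge\frac{2(k-1)}{k}\ge\frac{a_2}{a_k},
$$

so $r_k\ge r_2$.

Let $\lambda$ be the mean of $\lambda_2,\dots,\lambda_k$. Then

$$
\mathsf B\ge s\max(a,\lambda)+(k-1)(s\lambda-a).
$$

The right side increases in $\lambda$, while $\mathsf S$ decreases. Hence $\max(\mathsf B,\mathsf S)$ is at least their common value $E(a)$ at the crossing point $\lambda(a)$.

For $a\le a_k$ we have $\lambda(a)=(k-a)/(2ks+(k-1)n)\ge a$. Thus $E(a)=ks\lambda(a)-(k-1)a$ is decreasing, and $E(a)\ge E(a_k)=r_k\ge r$.

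For $a\ge a_k$ we have $\lambda(a)\le a$ and

$$
(k-1)\big((2s+n)\lambda(a)-1\big)=1-(2s+1)a .
$$

So $E$ is affine on $[a_k,r/s]$, and only the endpoint $a=r/s$ remains to be checked. There the right side of the last display is nonnegative. It follows that $s\lambda(a)\ge s/(2s+n)\ge r/s=a$, and therefore $E(a)\ge sa=r$. ∎

### 7.2 Proof of Theorem 1

We first study the basic estimator at a fixed $u$. We condition on part $0$ and assume (4). In this proof, $\lesssim$ hides constants and powers of $\log N$.

*Step 1: regularity and truncation.* The residuals $h,\bar h$ are bounded in $C^s$ and have uniform norm $\lesssim\ell_0^s$. For $j\ge1$, the kernel $\partial_x^\alpha Q_j(x,\cdot)$ annihilates polynomials of degree $\lceil s\rceil$. Hence, for every $j\ge0$,

$$
Q_jh\ \text{ and }\ Q_j\bar h\ \text{ have size }\ \ell_j^s\log N\ \text{ at scale }\ \ell_j .\tag{8}
$$

For large $N$, the function $\hat m$ is a phase at scale $\ell_0$, and $\hat q$ has size $1$ at that scale. By (8), the differences $m^*-\hat m$ and $q^*-\hat q$ have size $\ell_0^s\log N$ at scale $\ell_J$. Their gradients have size $\ell_0^{s-1}\log N=o(1)$. Consequently $m_\theta=\hat m+\theta(m^*-\hat m)$ is a phase at scale $\ell_J$ for every $\theta\in[0,1]$.

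By (3) and (4),

$$
\|m^*-m\|_\infty+\|q^*-q\|_\infty\lesssim\ell_J^s+\ell_0^s\|\hat\pi-\pi\|_\infty\lesssim N^{-r+2s\eta}.
$$

Since $|\partial_1m|\ge c$, the set $\{|m-u|\le z\}$ has volume $O(z)$. So $\Lambda(u)$ differs from $\int q^*\mathbf 1\{m^*\le u\}$ by $\lesssim N^{-r+2s\eta}$. By (6) and dominated convergence,

$$
\int q^*\mathbf 1\{m^*\le u\}=\int\hat q\,\mathbf 1\{\hat m\le u\}+\sum_{i\ge0}\mathcal R_i .
$$

*Step 2: the scales $i>I$.* Put $q_\theta=\hat q+\theta(q^*-\hat q)$ and differentiate $\int q_\theta\,\kappa((m_\theta-u)/w)$ in $\theta$. Lemma 1 applies to both resulting integrals, with amplitudes of size $\ell_0^s\log N/w$ at scale $\ell_J$. For $A$ large,

$$
\sum_{i>I}|\mathcal R_i|\lesssim\sum_{i>I}\frac{\ell_0^s}{\ell_i}\Big(\ell_i^n+(\ell_i/\ell_J)^A\Big)\lesssim\ell_0^{s+n-1}+N^{-1}\lesssim N^{-1/2}.
$$

We used $\ell_I/\ell_J\le2N^{-\eta}$ and $n\ge2$.

*Step 3: the Taylor remainders.* Let $i\le I$. Since $r\le s^2/(2s+n)$,

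$$
w=\ell_i\ge N^{\eta}\ell_0^s.\tag{9}
$$

The Taylor remainder of $\mathcal R_i$ is therefore $\lesssim(\ell_0^s/w)^{k_0}\le N^{-1}$.

There are $O(\log^{k_0+1}N)$ terms (7), so it suffices to bound the error on each. The derivatives of $\kappa_i$ are integrable and $|\partial_1\hat m|\ge c/2$. Both forms of $G$ thus satisfy

$$
\|G\|_\infty\le Cw^{-k},\qquad\|G\|_1\le Cw^{1-k},\qquad\|G\|_2\le Cw^{1/2-k},\tag{10}
$$

where the norms are taken on $\mathcal Y$.

*Step 4: the estimated terms.* Let $\epsilon_l$ be the estimation error of $\phi_l$, and put $\sigma_l=(N\ell_{j_l}^n)^{-1/2}$. The $\epsilon_l$ are independent and centred. The operators $Q_j$ are uniformly bounded on $L^2$ by Schur's test. Hence, for any fixed function $G'$,

$$
\mathbb E\,\epsilon_l(x)^2\le C\sigma_l^2,\qquad \mathbb E\Big(\int G'\epsilon_l\Big)^2\le\frac CN\|G'\|_2^2 .
$$

The error on the term is the sum, over nonempty $L\subset\{1,\dots,k\}$, of $\int G\prod_{l\in L}\epsilon_l\prod_{l\notin L}\phi_l$. Apply the second inequality to the index $\min L$, conditionally on the other parts, and then the first inequality. The root mean square of this summand is at most

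$$
CN^{-1/2}\|G\|_2\prod_{l\in L\setminus\{\min L\}}\sigma_l\ \prod_{l\notin L}\|\phi_l\|_\infty .
$$

For all $l,l'$ we have $\|\phi_l\|_\infty\lesssim\ell_0^s=(N\ell_0^n)^{-1/2}\le\sigma_{l'}$. Also $L\setminus\{\min L\}\subset\{2,\dots,k\}$. By (10), the display is $\lesssim\mathsf s\le N^{-r}$.

*Step 5: the discarded terms.* Here $\mathsf s>N^{-r}$, and there are two cases.

Suppose first that $\ell_{j_1}\ge N^\eta w$. Then $i\ge1$, so $\kappa_i=\kappa$. By (8) and (9), the term is an integral as in Lemma 1, with amplitude of size $\lesssim(\ell_0^s/w)^k\le\ell_0^s/w$ at scale $\ell_{j_1}$. For $A$ large, its absolute value is

$$
\lesssim\ell_0^sw^{n-1}+N^{-A\eta}\lesssim N^{-1/2}.
$$

Suppose next that $\ell_{j_1}<N^\eta w$. Write $w=N^{-a}$, $\min(\ell_{j_1},w)=N^{-\lambda_1}$, and $\ell_{j_l}=N^{-\lambda_l}$ for $l\ge2$. Then $\mathsf s=N^{-\mathsf S}$, so $\mathsf S<r$, and Lemma 2 gives $\mathsf B\ge r$. By (8) and (10), the absolute value of the term is

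$$
\lesssim w^{1-k}\prod_l\ell_{j_l}^s\le N^{s\eta-\mathsf B}\le N^{-r+s\eta}.
$$

*Step 6: conclusion.* On the event (4), the conditional mean absolute error is $\lesssim N^{-r+2s\eta}$. For large $N$, the basic estimator is thus within $N^{-r+3s\eta}$ of $\Lambda(u)$ with probability at least $3/4$.

By Hoeffding's inequality, the median over the groups is within $N^{-r+4s\eta}$ of $\Lambda(u)$, except with probability $\exp(-c'\log^2N)$. Take a union bound over the grid and use the Lipschitz continuity of $\Lambda$. ∎

### 7.3 Proof of Theorem 2

For $f,g\in\mathcal F$, let $\Delta=\max_{i,j}\sup_u|\Lambda_f^{ij}(u)-\Lambda_g^{ij}(u)|$.

**Lemma 3** *Let $\psi(\cdot,y)$ be bounded in every $C^k$, and let $H(\cdot,y)$ be bounded and Lipschitz on $[0,R]$, uniformly in $y$. Then, for every $A$,*

$$
\Big|\iint\psi(x,y)\big[H(p_f(x),y)f(x,y)-H(p_g(x),y)g(x,y)\big]dx\,dy\Big|\le CD^{2n}\Delta+C_AD^{-A}.
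$$

*If $H$ does not depend on its first argument, only $u=R$ is needed in $\Delta$.*

*Proof.* By Jackson's theorem, a function bounded in every $C^k$ is within $C_AD^{-A}$ in $L^2$ of its projection on the $e_i$. Since $\int e_i\pi_f=\Lambda_f^{i0}(R)$, we get

$$
\|\pi_f-\pi_g\|_2\le CD^{n/2}\Delta+C_AD^{-A}.
$$

Put $\tilde\psi=\psi/\pi_f$. In the first integral, $\psi=\tilde\psi\pi_f$. In the second we replace $\psi$ by $\tilde\psi\pi_g$, at a cost $C\|\pi_f-\pi_g\|_2$.

Next replace $\tilde\psi(\cdot,y)$ by its projection $\sum_i\psi_i(y)e_i$. Then replace $f(x,\cdot)$ and $g(x,\cdot)$ by their projections. By the Cauchy–Schwarz inequality, each replacement costs $C_AD^{-A}$. What remains is

$$
\sum_{i,j}\int H_{ij}\,d(\Lambda_f^{ij}-\Lambda_g^{ij}),\qquad H_{ij}(u)=\int\psi_i(y)H(u,y)e_j(y)\,dy .
$$

The $H_{ij}$ are uniformly bounded and Lipschitz. Integration by parts bounds each summand by $C\Delta$. When $H_{ij}$ is constant, only the boundary term at $u=R$ appears. ∎

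**Lemma 4** *For every $A$, we have $\bar d(\mathbb L_f,\mathbb L_g)\le CD^{2n}\Delta+C_AD^{-A}$.*

*Proof.* Let $\Phi$ be a function of $k$ prices that is $1$-Lipschitz for the $\ell^1$ norm. For $0\le t\le k$, define a hybrid economy that starts from $Y_1\sim\pi_f$. At dates up to $t$, it uses $p_f$ for the price and $f$ for the next state. At later dates it uses $p_g$ and $g$.

Hybrids $t$ and $t-1$ give the same law to $Y_1,\dots,Y_t$ and to the first $t-1$ prices. Condition on $Y_1,\dots,Y_{t-1}$. The density $\psi$ of $Y_t$ is $f(Y_{t-1},\cdot)$, or $\pi_f$ if $t=1$, and it is bounded in every $C^k$.

Let $H(u,y)$ be the expectation of $\Phi$ when the price at date $t$ is $u$ and the economy $g$ runs from $Y_{t+1}=y$. This function is $1$-Lipschitz in $u$. By coupling, its oscillation in $y$ is at most $R/c$. After subtracting a constant from $H$, Lemma 3 bounds the difference between the expectations of $\Phi$ in the two hybrids.

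Hybrid $k$ has the price law $\mathbb L_f$. Hybrid $0$ differs from the stationary economy $g$ only in its initial law, which changes $\mathbb E\Phi$ by at most $R/c$. Kantorovich duality gives

$$
W_k\le R/c+k\big(CD^{2n}\Delta+C_AD^{-A}\big).
$$

Divide by $k$ and let $k\to\infty$. ∎

We now prove the theorem. The retained pairs are within total variation $T(1-c)^{\log^2T-1}$ of an independent sample, so we treat them as independent. All bounds below hold outside an event of probability $O(T^{-1})$. The constants in the exponents $O(\eta)$ depend only on $s$ and $n$, and we take $A\ge1/\eta$.

By Markov's inequality for polynomials, $\|e_i\|_{C^s}\le T^{O(\eta)}$. Hoeffding's inequality shows that the first step produces $g$ with

$$
\max_{i,j}|\Lambda_f^{ij}(R)-\Lambda_g^{ij}(R)|\le T^{-1/2+O(\eta)}.
$$

Given $g$, the regression function in the second step is $m=K_f(b+p_g)$. By (1),

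$$
p_f-m=(I-K_f)^{-1}K_f(K_f-K_g)(b+p_g).
$$

The value of $K_f(K_f-K_g)(b+p_g)$ at a point $x_0$ is the integral of Lemma 3 with

$$
\psi(x,y)=M(x_0,x)f(x_0,x)M(x,y),\qquad H(u,y)=(b+p_g)(y).
$$

Therefore $\|p_f-m\|_\infty\le T^{-1/2+O(\eta)}$. Both functions are bounded in $C^s$, so $|\partial_im|\ge c/2$ for large $T$.

The design density $\pi_f$ is bounded in every $C^k$. Thus Assumption 4 holds with new constants, once $V$ is divided by a factor $T^{O(\eta)}$. Replacing $m$ by $p_f$ in the indicator changes the target by at most $T^{-1/2+O(\eta)}$. The proof of Theorem 1 and a union bound give

$$
\max_{i,j}\sup_{|u|\le R}|\hat\Lambda^{ij}(u)-\Lambda_f^{ij}(u)|\le T^{-r+O(\eta)}.
$$

The functions $\Lambda_f^{ij}$ and $\Lambda_{\hat f}^{ij}$ are Lipschitz with constant $T^{O(\eta)}$. By the choice of $\hat f$, the same bound holds with $\Lambda^{ij}_{\hat f}$ in place of $\hat\Lambda^{ij}$. The case $i=j=0$ gives the bound on $F_{\hat f}$, and Lemma 4 gives the bound on $\bar d$. Both losses are bounded, so the exceptional event is negligible. ∎

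### 7.4 Proof of Theorem 3

We prove the bound in a Poisson experiment and then transfer it. It suffices to treat small $\varepsilon$.

Let $p_0$ be a $C^\infty$ function with $\partial_1p_0\ne0$ and $|p_0|<R$. Let $\pi_0$ be a positive $C^\infty$ density, and let $O$ be an open ball inside $\mathcal Y$. Fix $c_1,C_1>0$, a small $\tau>0$, and an integer

$$
d>(2s+n)\max\{1,1/(s-1)\}.
$$

Let $\mathcal D_T$ be the set of functions $\delta$ supported in $O$ such that

$$
\|\delta\|_{C^s}\le\tau,\qquad\Big|\int\delta\psi\Big|\le T^{-1}\|\psi\|_{C^d}\quad\text{for all }\psi.\tag{11}
$$

We observe a Poisson process of points $(x,\zeta)\in\mathcal Y\times\{-1,1\}$ with intensity $C_1(T+1)(1+\zeta\delta(x)/c_1)$. Let $F^\delta$ be the distribution function of $p_0+\delta$ under $\pi_0$.

**Lemma 5** *For every $\varepsilon>0$ and all large $T$,*

$$
\inf_{\hat F}\sup_{\delta\in\mathcal D_T}\mathbb E_\delta\|\hat F-F^\delta\|_1\ge T^{-r-\varepsilon}.
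$$

*Proof.* The likelihood ratios $L_\delta$ with respect to $\delta=0$ satisfy

$$
\mathbb E_0L_\delta L_{\delta'}=\exp\big(\nu\langle\delta,\delta'\rangle\big),\qquad\nu=2C_1(T+1)/c_1^2.\tag{12}
$$

The same identity holds for the process restricted to a subset, and disjoint subsets are independent.

Use the coordinates $(z,x')=(p_0(x),x_2,\dots,x_n)$, and fix a cube in these coordinates inside $O$. There $\pi_0$ has a smooth positive density $\varpi$. Cut the cube into *slabs* $\{z_i\le z\le z_i+\ell\}$, and cut the slabs into *cells* of side $\ell$, discarding any remainder. For a function $\chi$ on $(0,1)^n$, write $\chi_\gamma$ for its copy rescaled to the cell $\gamma$.

The constant $\tau'$ below is taken small enough for the first condition in (11). The bumps have vanishing moments up to order $d$, and $\ell\le T^{-1/(2s+n)}$ throughout. The second condition in (11) then follows, for the bumps, from a Taylor expansion of $\psi$ times the Jacobian.

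*A common argument for the first two exponents.* Switch on a perturbation independently in each slab, with probability $1/2$. The map $z\mapsto z+\delta(z,x')$ is increasing and preserves each interval $[z_i,z_i+\ell]$. So $F^\delta$ on that interval depends only on the perturbation in slab $i$. For any smooth $\phi$,

$$
\int_{\text{slab }i}\big[\phi(z+\delta)-\phi(z)\big]\varpi=-\int_{z_i}^{z_i+\ell}\phi'\,(F^\delta-F^0).\tag{13}
$$

Suppose that switching on a slab always moves $F^\delta$ by at least $\Gamma$ in $L^1$ on its interval. Suppose also that the $\chi^2$ divergence of "on" from "off" is bounded. Then every test of a switch errs with probability bounded below. Summing over the slabs, as in Assouad's lemma (Tsybakov, 2009, Chapter 2), gives a risk of at least $c'\Gamma/\ell$.

*The exponent $s/(2s+1)$.* Take a nonzero $\rho\in C_c^\infty(0,1)$ with vanishing moments, and a fixed nonzero bump $\rho_0(x')\ge0$. In an active slab, let

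$$
\delta=\tau'\ell^s\rho\big((z-z_i)/\ell\big)\rho_0(x').
$$

Use (13) with $\phi'(z)=\rho((z-z_i)/\ell)$. The linear term has order $\ell^{s+1}$ and the remainder is $O(\ell^{2s})$. So $\Gamma$ can be taken of order $\ell^{s+1}$.

By (12), $1+\chi^2\le\exp(CT\ell^{2s+1})$. The choice $\ell=T^{-1/(2s+1)}$ gives the lower bound $c'T^{-s/(2s+1)}$.

*The exponent $(4s-2)/(4s+n+1)$.* Let $\chi=\rho^{\otimes n}$. In an active slab, let $\delta=\tau'\ell^s\sum_\gamma\sigma_\gamma\chi_\gamma$, with independent fair signs $\sigma_\gamma$.

Use (13) with $\phi(z)=(z-z_i)^2/\ell$. The linear term is $O(\ell^{s+d})$, because the moments vanish. The quadratic term has order $\ell^{2s}$ for every choice of signs. So $\Gamma$ can be taken of order $\ell^{2s}$.

A slab has $O(\ell^{1-n})$ cells, and (12) gives

$$
1+\chi^2=\prod_\gamma\cosh\big(\nu\|\tau'\ell^s\chi_\gamma\|_2^2\big)\le\exp\big(CT^2\ell^{4s+n+1}\big).
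$$

The choice $\ell=T^{-2/(4s+n+1)}$ gives the lower bound $c'T^{-(4s-2)/(4s+n+1)}$.

*The exponent $s^2/(2s+n)$.* We need this case only when the exponent equals $r$, and hence is below $1/2$. Take $\lambda>1/(2s+n)$ with $s^2\lambda<1/2$, and a large integer $k$. Put

$$
\ell=T^{-\lambda},\qquad w=\tau'\ell^s.
$$

Choose $\chi,\bar\chi\in C_c^\infty((0,1)^n)$ such that $\bar\chi\ge0$ is nonzero, $\chi=1$ on the support of $\bar\chi$, and $\chi$ has vanishing moments. The moments can be corrected on a ball disjoint from the support of $\bar\chi$. Let $\omega$ be the sine wave of period $2$, so that $\omega(z+1)=-\omega(z)$.

Draw independent variables $B_\gamma\sim\mathrm{Binomial}(k,1/2)$. Under the two priors $\mathsf P_+$ and $\mathsf P_-$, set $\sigma_\gamma=\pm(-1)^{B_\gamma}$ respectively, and let

$$
\delta=\sum_\gamma\delta_\gamma,\qquad
\delta_\gamma=wB_\gamma\,\chi_\gamma+\tau'w^s\sigma_\gamma\,\bar\chi_\gamma\,\omega(z/w).
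$$

The first part shifts the level by $B_\gamma$ half wavelengths. The second is a ripple whose sign is tied to the parity of that shift. The $C^s$ norm of $\delta$ is $O(k\tau')$. Integrating the ripple by parts $d$ times in $z$ gains a factor $(w/\ell)^d=o(T^{-1})$. Thus $\delta\in\mathcal D_T$.

We show that the data cannot separate the two priors. For $0\le a<k$ we have $\mathbb E[(-1)^{B_\gamma}B_\gamma^a]=0$. Hence the tensors $\mathbb E_\pm\delta_\gamma^{\otimes j}$ agree for $j\le k$. Let $L_\pm$ be the mixture likelihood ratios in one cell. By (12),

$$
\mathbb E_0(L_+-L_-)^2=\sum_{j>k}\frac{\nu^j}{j!}\big\|\mathbb E_+\delta_\gamma^{\otimes j}-\mathbb E_-\delta_\gamma^{\otimes j}\big\|_2^2\le C\big(T\ell^{2s+n}\big)^{k}.
$$

The cells are independent. The total variation distance between the two mixtures is therefore at most $C\ell^{-n}(T\ell^{2s+n})^{k/2}$, which tends to zero if $k$ is large enough.

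We now show that the two priors give different price distributions. Let $\phi$ satisfy $\phi'(z)=\omega(z/w)$ and $|\phi|\le w$. On the support of $\bar\chi_\gamma$,

$$
\phi'(z+wB_\gamma\chi_\gamma)=(-1)^{B_\gamma}\omega(z/w).
$$

A Taylor expansion in the ripple gives, under $\mathsf P_\pm$,

$$
\int\phi\,dF^\delta=\Xi\pm\Gamma+O(w^{2s-1}),\qquad
\Gamma=\tau'w^s\sum_\gamma\int\bar\chi_\gamma\,\omega^2(z/w)\,\varpi .
$$

Here $\Gamma$ is deterministic and has order $w^s$. The variable $\Xi$ is the value of the integral without the ripple, and it has the same law under both priors. It is a constant plus $O(\ell^{-n})$ independent terms, each $O(w\ell^n)$. Its standard deviation is therefore

$$
O(w\ell^{n/2})=O(T^{-1/2})=o(w^s).
$$

With probability tending to one, $\int\phi\,dF^\delta$ exceeds $\mathbb E\Xi+\Gamma/2$ under $\mathsf P_+$ and is below $\mathbb E\Xi-\Gamma/2$ under $\mathsf P_-$. Every estimator of this integral thus errs by $\Gamma/2$ with probability at least $1/2-o(1)$ under one of the priors.

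An estimator $\hat F$ yields the estimator $\phi(R)-\int_{-R}^R\phi'\hat F$, whose error is at most $\|\hat F-F^\delta\|_1$. The risk is therefore at least $c'T^{-s^2\lambda}$. Since $\lambda$ can be arbitrarily close to $1/(2s+n)$, the lemma follows. ∎

*Proof of part (ii).* Take $p_0=m_0$, $\pi_0=1$, $T=N$, $C_1=1$ and $c_1$ small. In random order, the Poisson points are independent pairs with $X$ uniform and $\mathbb E(\zeta|X)=\delta(X)/c_1$. The response $Z=m_0(X)+c_1\zeta$ has regression function $m_0+\delta$, and Assumption 4 holds for small $\tau$. There are at least $N$ points except with exponentially small probability. We may take $0\le\hat F\le1$, so that event is negligible and Lemma 5 applies.

*Proof of part (i).* Take $p_0=p_{f_0}$ and $\pi_0=\pi_{f_0}$, both of which are $C^\infty$. By Assumption 3 and the density of polynomials, there is a polynomial $\varphi$ with $\int\varphi=0$ such that

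$$
\mu(x)=\int M(x,y)(b+p_0)(y)\varphi(y)\,dy
$$

does not vanish on the closure of some ball $O$. For $\delta\in\mathcal D_T$, define

$$
f_\delta(x,y)=f_0(x,y)+\frac{\delta(x)}{\mu(x)}\,\varphi(y),
$$

with the last term equal to zero outside $O$. Write $K_\delta$ for $K_{f_\delta}$. By construction, $K_\delta(b+p_0)=p_0+\delta$.

For small $\tau$, Assumption 1 holds, because only finitely many derivatives in $y$ are affected. Also $K_\delta(b+p_0)\le(1-c')(b+p_0)$ for some $c'>0$. So the price is finite and, as in (1),

$$
p_{f_\delta}=p_0+\delta+(I-K_\delta)^{-1}K_\delta\delta .
$$

This price is within $O(\tau)$ of $p_0$ in $C^s$, so $f_\delta\in\mathcal F$.

The kernel of $K_\delta$ is smooth in $y$, and (11) gives $\|K_\delta\delta\|_\infty=O(T^{-1})$. One transition under $f_\delta$ changes $\pi_0$ by $\varphi\int\pi_0\delta/\mu=O(T^{-1})$. Since $f_\delta\ge c$, the densities $\pi_{f_\delta}$ and $\pi_0$ are then within $O(T^{-1})$ in total variation. We conclude that

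$$
\|F_{f_\delta}-F^\delta\|_1=O(T^{-1}).\tag{14}
$$

It remains to generate the chain from the Poisson points without knowing $\delta$. Given a current pair $(x,\zeta)$, draw the next state from the known density

$$
f_0(x,\cdot)+c_1\zeta\,\mathbf 1_O(x)\,\varphi/\mu(x).
$$

For small $c_1$ this is a density, and its average over $\zeta$ given $x$ is $f_\delta(x,\cdot)$. Choose $C_1$ to bound these densities and $\pi_0$.

Make each draw, starting with one from $\pi_0$, by rejection sampling from the unused Poisson points. Acceptance depends only on the location of a point. The sign of an accepted point therefore keeps its conditional law, and the resulting chain is stationary up to the error in $\pi_0$ and has transition density $f_\delta$.

The $T+1$ draws use $C_1(T+1)$ points on average, and twice as many are available on average. The construction fails with exponentially small probability. Starting from $\pi_0$ rather than $\pi_{f_\delta}$ costs $O(T^{-1})$ in total variation.

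Thus an estimator based on the chain yields one in the Poisson experiment. By (14), its risk is larger by at most $O(T^{-1})$. Lemma 5, applied with $\varepsilon/2$, completes the proof. ∎

### 7.5 Proof of Theorem 4

For small $\tau$, the densities $f_\delta$ above belong to the new class. This gives the lower bound.

For the upper bound, let $L=\lceil\log^2T\rceil$. At dates $t$ spaced $2L$ apart, put

$$
X=Y_t,\qquad Z=\sum_{j=1}^L\beta^j\,\frac{U'(C(Y_{t+j}))}{U'(C(Y_t))}\,b(Y_{t+j}),\qquad V=1 .
$$

These observations are bounded, and they are within total variation $T(1-c)^L$ of an independent sample. Their regression function is $\sum_{j=1}^LK_f^jb$, which is within $O(\beta^L)$ of $p_f$ in $C^s$.

The density $\pi_f$ is bounded below and bounded in $C^s$. The restriction on $(s,n)$ gives $r\le2s/(2s+n)$, which is (3) with $s'=s$. Theorem 1 applies with $N$ of order $T/\log^2T$. Truncating the estimator to $[0,1]$ turns its bound into a bound on the risk. ∎
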